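# Causal Discovery from Subsampled Time Series Can Require Exponentially Many Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

When a time series is recorded more slowly than it evolves, a direct effect is hard to tell from a mediated one. Liu, Sun, Hu and Wang (2023) proposed to separate the two by using the future of each variable as a proxy for its hidden past. We ask how much data this task needs, by any method. Our setting is favorable: a stable linear Gaussian system with unit noise, positive self causation, an acyclic summary graph of depth $h$, and edge weights that are at least inverse polynomial. The graph is identifiable here, and without subsampling it can be learned from polynomially many samples. Let $\rho$ bound the ratio of cross effects to self effects. Under subsampling, polynomially many samples still suffice if $\rho\le1$. For every $\rho>1$, order $\rho^h/h^3$ samples are necessary, even if the maximal ancestral graph is known. When every second step is observed, an efficient algorithm matches this bound up to polynomial factors. If arbitrarily weak edges are allowed, even the direction of a strong edge can be exponentially hard to learn, already when $\rho$ is of the order of the sampling rate.

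## 1 Introduction

Many dynamical systems are measured only once every $k$ steps. The skipped steps act as hidden mediators and confounders, so conditional independence (CI) tests reveal only a Maximal Ancestral Graph (MAG). Liu et al. [1] observed that if every variable causes its own future, then every hidden variable has an observed proxy. They used these proxies to pass from the MAG to the summary graph, and named more efficient CI tests as the next improvement. The following example shows why self causation matters.

**Example 1.1.** Let $Y$ be Gaussian white noise and let $Z(t)=\pm\, b\,Y(t-1)+N(t)$. Neither variable remembers its past. If no two consecutive times are observed, the values of $Y$ that drive the observed values of $Z$ leave no other trace. The two signs then give the same data distribution.

Earlier work on subsampling is mostly about identifiability. Graphical methods recover an equivalence class [2, 3], and linear non-Gaussian models can be identified [4, 5]. Under further conditions the stationary law alone identifies the dynamics [6, 7]. The particular proxy test used in [1] is known to have alternatives that it cannot detect [8], but this does not limit other methods. Exponential lower bounds for linear systems are known when the noise is degenerate [9], or when the system is nearly unobservable or uncontrollable [10]. Exponential ill-conditioning is also known for causal effects under hidden confounding [11]. None of these results covers a system in which every variable has its own unit noise and is measured exactly at every visit. Without subsampling, such systems are easy to learn [9].

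We show that skipping every other step can make them exponentially hard, and we find the exact exponent. Self causation gives a proxy to each *variable*, but not to each *linear combination* of variables. We construct an acyclic network in which all variables have the same positive self effect, while one combination is exponentially close to white noise that is independent of the rest of the network.

In this way Example 1.1 can be hidden inside a model that satisfies self causation. Better CI tests do not remove the obstruction, because our two hard models have the same MAG.

We prove three results. Here $h$ is the depth of the graph and $\rho$ bounds the ratio of cross effects to self effects.

1. For every $k\ge2$ and $\rho>1$, recovering the summary graph needs order $\rho^h/h^3$ samples (Theorem 3.3).
2. An efficient algorithm needs polynomially many samples when $\rho\le 1$, so the threshold $\rho=1$ is sharp for every $k$. For $k=2$ it attains the rate $\rho^h$ up to polynomial factors (Theorem 4.2).
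3. Without a minimum edge weight, the threshold drops to order $1/k$ (Theorem 5.1).

Section 2 fixes the setting. Section 3 gives the lower bound, Section 4 the algorithm, and Section 5 the case of weak edges. Section 6 lists what remains open. All proofs are in the appendix.

## 2 Preliminary

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\rho_+=\max(1,\rho)$.

**Time series model.** We consider the stationary process in $\mathbb R^d$ given by
$$\mathbf X(t)=A\,\mathbf X(t-1)+\mathbf N(t),\qquad \mathbf N(t)\ \text{i.i.d. } \mathcal N(0,I).\tag{1}$$
This is a special case of the structural model in [1]. Its *summary graph* $G_A$ has an edge $j\to i$ when $i\ne j$ and $A_{ij}\neq0$.

Fix $a,\rho>0$ and $r<1$ with $a(1+\rho)\le r$. The letters $c,C$ denote positive constants that depend only on $a,\rho,r$ and the subsampling factor $k$.

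**Definition 2.1 (Model class).** For $h\ge1$ and $0\le\beta\le1$, the class $\mathcal A(d,h,\rho,\beta)$ consists of the $d\times d$ matrices $A$ with the following properties.

1. *Self causation:* $A_{ii}\ge a$ for all $i$.
2. *Stability:* $\|A\|\le r$.
3. *Depth:* $G_A$ is acyclic, and its directed paths have at most $h$ edges.
4. *Coupling:* the off-diagonal part of $A$ has norm at most $\rho a$.
5. *Edge strength:* every edge has $|A_{ij}|\ge\beta$.

**Subsampling.** We observe $n$ independent copies of $(\mathbf X(0),\mathbf X(k))$, as in a study with a baseline visit and one follow-up.

**Definition 2.2 (Sample complexity).** Let $n_k^*$ be the least $n$ for which some estimator returns $G_A$ with probability at least $2/3$, for every $A\in\mathcal A(d,h,\rho,\beta)$.

The law of the data is determined by the regression matrix $F=A^k$ and the stationary covariance $\Gamma$. The latter satisfies
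$$\Gamma=A\Gamma A^\top+I,\qquad I\preceq\Gamma\preceq(1-r^2)^{-1}I.\tag{2}$$
The sample covariance of $n$ draws from $\mathcal N(0,\Sigma)$ in $\mathbb R^p$ has expected error at most $C(\sqrt{p/n}+p/n)\|\Sigma\|$ in operator norm [12, Theorem 4.7.1]. Hence, for $\varepsilon\le1$, the sample covariance $\hat\Gamma$ and the least squares estimate $\hat F$ have operator-norm errors at most $\varepsilon$ with probability at least $2/3$ once $n\ge Cd/\varepsilon^2$. In particular, $n_1^*\le Cd/\beta^2$. We will use the Frobenius form of this bound:
$$n\ge Cd^2/\varepsilon^2\quad\Longrightarrow\quad \mathbb P\big(\|\hat\Gamma-\Gamma\|_F\le\varepsilon,\ \|\hat F-F\|_F\le\varepsilon\big)\ge 2/3 .\tag{3}$$

**Graph terminologies.** Under self causation, the MAG over the observed times has exactly the following edges ([2]; [1, proofs of Propositions 3.1 and 3.3]). Paths with no edges are allowed.

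- $X_j(t)\to X_i(t+k)$, when $G_A$ has a directed path of at most $k$ edges from $j$ to $i$.
- $X_i(t)\leftrightarrow X_j(t)$ for $i\neq j$, when some vertex has directed paths of at most $k-1$ edges to both $i$ and $j$.

The MAG encodes all *d*-separations among the observed variables. Under faithfulness, knowing it amounts to having a perfect CI test.

## 3 Lower bound

The argument has three steps. Proposition 3.1 builds a combination of variables that has almost no proxy. Proposition 3.2 uses it to hide a direct effect. Theorem 3.3 then chooses the parameters.

An acyclic matrix with diagonal $a$ has no eigenvalue other than $a$. It can still have approximate eigenvectors for other values, as the Jordan block does [13]. One such vector is not enough for our purpose, because the data reveal covariances as well as regression coefficients. We need a single vector that is an approximate eigenvector on *both* sides. We call it a *phantom mode*.

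**Proposition 3.1 (Phantom mode).** *Let $\gamma>1$, and let $L$ be an integer with $\gamma^L\ge2$. There are matrices $T,T^\circ$ and a unit vector $v$, indexed by $\{-L,\dots,L\}$, such that:*

1. *$T$ is strictly lower triangular, and $\|T\|,\|T^\circ\|\le\gamma$;*
2. *$T^\circ v=(T^\circ)^\top v=v$ and $\|T-T^\circ\|\le4\gamma^{1-L}$;*
3. *$0<v_j\le2\gamma^{1-j}$ for all $j$, and $v_0^2\ge(\gamma-1)/(\gamma+1)$.*

It is classical that nilpotent operators can approximate operators with nonzero reducing eigenvalues [14]. We need the explicit exponential rate, which comes from an exact solution with a logistic profile.

The matrix $a(I-T)$ is acyclic, and all of its self effects equal $a$. Under the nearby matrix $a(I-T^\circ)$, the combination $v^\top\mathbf X(t)$ is white noise, independent of all combinations orthogonal to $v$. It can therefore play the part of $Y$ in Example 1.1. We couple it to a second network by a nearly rank-one matrix, in the spirit of the rank-one perturbations in [10].

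**Proposition 3.2 (Direct or mediated).** *Let $1<\gamma<\rho$, $L\ge2$ and $\gamma^L\ge2$. Suppose that*
$$\tau=a(\rho-\gamma)\frac{\gamma-1}{\gamma+1},\qquad 0<\beta\le\min\Big\{\tau,\ \frac{a}{8(2L+1)}\Big\}.$$
*Then there are $A_+,A_-\in\mathcal A(8L+4,\,2L,\,\rho,\,\beta)$ and vertices $p,q$ with the following properties.*

1. *In $A_+$, the edge $p\to q$ has weight at least $\tau$. In $A_-$, the vertex $p$ affects $q$ only through mediators.*
2. *The two models have the same MAG for every $k\ge2$.*
3. *Observe independent subjects, each at a fixed set of times no two of which are consecutive, with $m$ observed vectors in total. The two data distributions are within $C\gamma^{-L}\sqrt{mL^3}$ in total variation.*

For fixed $\gamma$, the weight of the disputed edge does not shrink as the graph grows. Part 3 also covers long trajectories and irregular visits. Letting $\gamma$ approach $\rho$ gives the best exponent.

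**Theorem 3.3 (Lower bound).** *Let $k\ge2$, $\rho>1$, $h\ge C$, $d\ge4(h+1)$ and $0<\beta\le c/h$. Then*
$$n_k^*\ \ge\ c\,\rho^h/h^3 .$$
*This remains true if the estimator is also given the MAG.*

With $d=4(h+1)$ and $\beta=c/h$, skipping one step in two thus raises the cost from $O(d^3)$ to at least $c\rho^{d/4}/d^3$.

Our class does not impose faithfulness, since Section 4 shows that it is identifiable without it. Adding faithfulness and smoothness to the nonparametric model would not remove the lower bound.

**Proposition 3.4 (Faithful versions).** *Fix a finite horizon, and start the process at $\mathbf X(1)=\mathbf N(1)$. Then part 3 of Proposition 3.2 still holds. Moreover, each of the two models is a total variation limit of time-invariant models that have the same summary graph, satisfy self causation, and are faithful to their full time DAG. Each mechanism of these models is Lipschitz in total variation and boundedly complete in each parent, with the other parents held fixed.*

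## 4 Discovery algorithm

We now show that the threshold in Theorem 3.3 is sharp, and that for $k=2$ the exponent is sharp too. The algorithm first finds the ancestor relation, which is cheap for every $\rho$.

**Proposition 4.1 (Ancestors).** *Let $A\in\mathcal A(d,h,\rho,\beta)$, and suppose that $\|\hat F-F\|_F<ka^{k-1}\beta/2$. Draw $j\to i$ whenever $i\ne j$ and $|\hat F_{ij}|>ka^{k-1}\beta/2$. The resulting graph has the same ancestor relation as $G_A$.*

The *level* $\mathrm{lev}(i)\in\{0,\dots,h\}$ is the number of edges in a longest directed path ending at $i$. It depends only on the ancestor relation. Call a matrix *layered* if its off-diagonal entry $(i,j)$ vanishes unless $\mathrm{lev}(i)>\mathrm{lev}(j)$. Both $A$ and $F$ are layered. A layered matrix with positive diagonal has a unique square root of the same kind. This root is computed by back substitution [16] and depends continuously on the matrix.

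Sort the vertices by level, and let $\mathrm{chol}$ denote the lower Cholesky factor. The matrix $A\,\mathrm{chol}(\Gamma)$ is lower triangular with positive diagonal, so (2) gives
$$A=\mathrm{chol}(\Gamma-I)\,\mathrm{chol}(\Gamma)^{-1}.\tag{4}$$
Identification from the stationary covariance, with known noise and known signs of the self effects, goes back to [6].

For $k=2$ one could instead take the layered square root of $F$. This may amplify errors by about $\rho^h$, at a cost of $\rho^{2h}$ samples. We halve the exponent by taking roots on the two halves of the graph and joining them through the covariance. Let $U=\{i:\mathrm{lev}(i)\le h/2\}$, and let $V$ be its complement. Since $A_{UV}=0$, the identity $F=A^2$ and the $(V,U)$ block of (2) give
$$A_{UU}=\sqrt{F_{UU}},\qquad A_{VV}=\sqrt{F_{VV}},\qquad A_{VU}=\big(\Gamma_{VU}A_{UU}^{-\top}-A_{VV}\Gamma_{VU}\big)\Gamma_{UU}^{-1}.\tag{5}$$

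> **Algorithm 1: Recover the summary graph**
>
> **Data:** $n$ pairs $(\mathbf X(0),\mathbf X(k))$, and the parameters $a,\beta,h,k$.
>
> 1. Compute $\hat\Gamma$ and $\hat F$. Find the levels by Proposition 4.1.
> 2. Make $\hat F$ layered by setting the forbidden entries to zero.
> 3. Compute $\hat A$ by substituting $\hat\Gamma,\hat F$ into (5) if $k=2$, and into (4) if $k\ge3$.
> 4. Return the edges $j\to i$, $i\neq j$, with $|\hat A_{ij}|>\beta/2$.
>
> If a step is undefined, return the empty graph.

**Theorem 4.2 (Upper bound).** *Let $A\in\mathcal A(d,h,\rho,\beta)$ with $\beta>0$. Algorithm 1 returns $G_A$ with probability at least $2/3$, provided that*
$$n\ge C\,\frac{d^2h^6}{\beta^2}\,\rho_+^{\,h}\quad(k=2),\qquad\qquad n\ge C\,\frac{d^2h^4}{\beta^2}\,\rho_+^{\,4h}\quad(k\ge3).$$

In particular, the graph is identifiable throughout the class, and the sample complexity is polynomial when $\rho\le1$. In the range of Theorem 3.3,
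$$c\,h^{-3}\rho^h\ \le\ n_2^*\ \le\ C\,d^2h^6\beta^{-2}\rho^h .$$

## 5 Graphs with weak edges

One may hope to drop the minimum edge weight and ask only for the strong edges. For $\rho<1$ the matrix $A$ is well conditioned, so no combination of variables loses its proxy. The task can nevertheless be exponentially hard.

**Theorem 5.1 (Orienting a strong edge).**

1. *Let $k\ge2$ and $\rho<\sin(\pi/k)$. For $\varepsilon\le1$, every $A\in\mathcal A(d,h,\rho,0)$ can be estimated to Frobenius error $\varepsilon$ from $Cd^2/\varepsilon^2$ samples, with probability at least $2/3$.*
2. *Let $k\ge5$ and $1<\gamma<\rho/\sin(2\pi/k)$. There is $\tau>0$ such that, for every $L$ with $\gamma^L\ge2$, the class $\mathcal A(12L+6,\,6L+2,\,\rho,\,0)$ contains two models with the following properties. One has an edge $p\to q$, the other has the edge $q\to p$, and both weights have modulus at least $\tau$. Any test between them with both error probabilities at most $1/3$ needs $n\ge c\gamma^{2L}/L$.*

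For large $k$, part 2 applies to matrices with condition number $1+O(1/k)$. The cause is aliasing: eigenvalues that differ by a $k$-th root of unity have the same $k$-th power [17]. Acyclicity and positive self causation exclude exact aliasing, because all eigenvalues are positive. Phantom modes with complex eigenvalues bring it back, up to an exponentially small error.

## 6 Conclusion

Self causation can make a subsampled causal graph identifiable without making it learnable from polynomially many samples. In the class studied here, the step from the MAG to the summary graph has polynomial cost exactly when $\rho\le1$. Above this threshold, its cost for $k=2$ is $\rho^h$ up to polynomial factors.

**Limitation and future work.** The lower bounds are worst-case statements, and the hard graphs are dense. We do not know whether graphs of bounded degree can be exponentially hard. For $k\ge3$ we only place the rate between $\rho^h$ and $\rho^{4h}$. Theorem 5.1 locates its threshold only within a factor of two. Finally, Algorithm 1 uses the known noise variances.

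## References

[1] M. Liu, X. Sun, L. Hu, Y. Wang. Causal discovery from subsampled time series with proxy variables. *NeurIPS*, 2023. arXiv:2305.05276.

[2] D. Danks, S. Plis. Learning causal structure from undersampled time series. *NIPS Workshop on Causality*, 2013.

[3] A. Hyttinen, S. Plis, M. Järvisalo, F. Eberhardt, D. Danks. Causal discovery from subsampled time series data by constraint optimization. *PGM*, 2016.

[4] M. Gong, K. Zhang, B. Schölkopf, D. Tao, P. Geiger. Discovering temporal causal relations from subsampled data. *ICML*, 2015.

[5] A. Tank, E. Fox, A. Shojaie. Identifiability and estimation of structural vector autoregressive models for subsampled and mixed-frequency time series. *Biometrika*, 2019.

[6] W. C. Young, K. Y. Yeung, A. E. Raftery. Identifying dynamical time series model parameters from equilibrium samples, with application to gene regulatory networks. *Statistical Modelling*, 2019.

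[7] C. O. Recke, S. Lumpp, N. Kushnerchuk, J. Oldekop, J. Li, J. I. Coons, E. Robeva. Identifiability in graphical discrete Lyapunov models. arXiv:2601.21818, 2026.

[8] M. Liu, X. Sun, Y. Qiao, Y. Wang. Causal discovery via conditional independence testing with proxy variables. *ICML*, 2024.

[9] A. Tsiamis, G. J. Pappas. Linear systems can be hard to learn. arXiv:2104.01120, 2021.

[10] A. Bakshi, A. Liu, A. Moitra, M. Yau. A new approach to learning linear dynamical systems. *STOC*, 2023.

[11] L. J. Schulman, P. Srivastava. Stability of causal inference. *UAI*, 2016.

[12] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[13] L. N. Trefethen, M. Embree. *Spectra and Pseudospectra*. Princeton University Press, 2005.

[14] D. A. Herrero. Normal limits of nilpotent operators. *Indiana Univ. Math. J.*, 1974.

[15] C. Meek. Strong completeness and faithfulness in Bayesian networks. *UAI*, 1995.

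[16] Å. Björck, S. Hammarling. A Schur method for the square root of a matrix. *Linear Algebra Appl.*, 1983.

[17] P. C. B. Phillips. The problem of identification in finite parameter continuous time models. *J. Econometrics*, 1973.

[18] J.-G. Sun. Perturbation bounds for the Cholesky and QR factorizations. *BIT*, 1991.

# Appendix

## A Preliminary

**Lemma A.1 (Comparison).** *Let $A_\pm,A_\pm^\circ$ be $d\times d$ matrices of norm at most $r$, with $\|A_\pm-A_\pm^\circ\|\le\delta$. Observe independent subjects at fixed times, with $m$ observed vectors in total. If $A_+^\circ$ and $A_-^\circ$ give the same data distribution, then the distributions given by $A_+$ and $A_-$ are within $8(1-r)^{-3}\delta\sqrt{md}$ in total variation.*

*Proof.* Let $\mathbf A$ act on $\ell^2(\mathbb Z;\mathbb R^d)$ by $(\mathbf Ax)(t)=Ax(t-1)$. The covariance operator of the whole process is $K_A=(I-\mathbf A)^{-1}(I-\mathbf A)^{-\top}$. If $\|A\|,\|B\|\le r$, then $K_A\succeq I/4$, and the resolvent identity gives
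$$\|K_A-K_B\|\le2(1-r)^{-3}\|A-B\|.$$
The data covariances $\Sigma_\pm$ are direct sums of principal submatrices of $K_{A_\pm}$. Hence $\Sigma_\pm\succeq I/4$, and $E=\Sigma_+-\Sigma_-$ satisfies $\|E\|\le4(1-r)^{-3}\delta$.

The sum of the two Kullback–Leibler divergences is
$$\tfrac12\operatorname{tr}(\Sigma_+^{-1}E\,\Sigma_-^{-1}E)\le8\|E\|_F^2 .$$
By Pinsker's inequality, the total variation distance is at most $2\|E\|_F\le2\sqrt{md}\,\|E\|$. ∎

## B Lower bound

### B.1 Proof of Proposition 3.1: Phantom mode

We first solve the problem exactly on $\ell^2(\mathbb Z)$. Put
$$\kappa=\gamma^2-1,\qquad s_j=\frac{\gamma^{2j+1}}{1+\gamma^{2j+1}},\qquad x_j=\sqrt{s_j-s_{j-1}} .$$
Then $x$ is a unit vector with $\sum_{i\le j}x_i^2=s_j$. The odds $s_j/(1-s_j)$ grow by the factor $\gamma^2$ at each step, so
$$x_j^2=\kappa\,s_{j-1}(1-s_j).\tag{6}$$
Define a strictly lower triangular matrix $\mathsf T$ by its columns:
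$$\mathsf Te_j=t_je_{j+1}-\kappa x_j\sum_{i>j}x_ie_i,\qquad t_j=\frac{\kappa s_j(1-s_j)}{x_jx_{j+1}} .$$

*The eigenvector.* By (6),
$$(\mathsf T^\top x)_j=t_jx_{j+1}-\kappa x_j(1-s_j)=\frac{\kappa(1-s_j)(s_j-x_j^2)}{x_j}=x_j,$$
$$(\mathsf Tx)_j=t_{j-1}x_{j-1}-\kappa x_js_{j-1}=\frac{\kappa s_{j-1}(1-s_{j-1}-x_j^2)}{x_j}=x_j .$$

*The norm.* Let $j\le l$. The column $\mathsf Te_l$ is supported on indices greater than $j$. On those indices, $\mathsf Te_j$ agrees with $t_je_{j+1}-\kappa x_jx$. Therefore
$$\langle \mathsf Te_j,\mathsf Te_l\rangle=t_j\mathsf T_{j+1,l}-\kappa x_jx_l .$$
The first term vanishes for $l>j$. For $l=j$ it equals $t_j^2-\kappa^2s_j(1-s_j)$. By (6),
$$t_j^2=\frac{s_j}{s_{j-1}}\cdot\frac{1-s_j}{1-s_{j+1}}=\big(1+\kappa(1-s_j)\big)(1+\kappa s_j)=\gamma^2+\kappa^2s_j(1-s_j).$$
The Gram matrix of the columns is thus $\gamma^2I-\kappa xx^\top$. So $\mathsf T$ is a bounded operator with $\|\mathsf T\|\le\gamma$.

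*Truncation.* Let $P$ project onto the coordinates $|j|\le L$. Set $T=P\mathsf TP$ and $v=Px/\|Px\|$. We have $\|x-Px\|^2=2/(1+\gamma^{2L+1})$. Since $\gamma^L\ge2$, it follows that $\|Px\|\ge1/2$ and $\|x-Px\|/\|Px\|\le2\gamma^{-L}$.

Now $Tv-v=-P\mathsf T(x-Px)/\|Px\|$, and likewise for the transpose. Hence $\|Tv-v\|$ and $\|T^\top v-v\|$ are at most $2\gamma^{1-L}$.

Put $\Pi=I-vv^\top$ and $T^\circ=vv^\top+\Pi T\Pi$. Then $\|T^\circ\|\le\gamma$, and
$$T-T^\circ=(Tv-v)v^\top+v(T^\top v-v)^\top\Pi .$$
This proves parts 1 and 2. Part 3 follows from $x_j^2\le1-s_{j-1}\le\gamma^{1-2j}$ and $x_0^2=(\gamma-1)/(\gamma+1)$. ∎

### B.2 Proof of Proposition 3.2: Direct or mediated

Put $\ell=2L+1$ and $b=a(\rho-\gamma)$. Take $T,T^\circ,v$ from Proposition 3.1, and let $\Pi=I-vv^\top$.

*Step 1: a hidden sign.* Let $S$ be the lower shift on $\{-L,\dots,L\}$, so that $(Sy)_j=y_{j-1}$ and $(Sy)_{-L}=0$. Let $u$ be the positive unit vector proportional to $(\gamma^j)_j$. Then
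$$u_j\le\gamma^{j-L},\qquad u_L^2\ge1-\gamma^{-2}\ge\frac{\gamma-1}{\gamma+1},\qquad\|(I-\gamma S)u\|=u_{-L}\le\gamma^{-2L}.$$
Let $J$ be the strictly lower triangular part of $uv^\top$, so that $\|J\|\le\|J\|_F\le1$. On states $(\mathbf Y,\mathbf Z)\in\mathbb R^\ell\times\mathbb R^\ell$, define
$$B_\pm=\begin{pmatrix}a(I-T)&0\\ \pm bJ&a(I-\gamma S)\end{pmatrix},\qquad B_\pm^\circ=\begin{pmatrix}a(I-T^\circ)&0\\ \pm b\,uv^\top&a(I-\gamma S)(I-uu^\top)\end{pmatrix}.$$
All four matrices have norm at most $a(1+\gamma)+b\le r$. Also $\|B_\pm-aI\|\le a\gamma+b=a\rho$. For $i\le j$ we have $u_iv_j\le2\gamma^{1-L}$, so $\|J-uv^\top\|\le2\ell\gamma^{1-L}$. Consequently,
$$\|B_\pm-B_\pm^\circ\|\le CL\gamma^{-L}.$$

Consider the process with matrix $B_\pm^\circ$. Since $I-T^\circ=\Pi(I-T^\circ)\Pi$, the sequence $\xi(t)=v^\top\mathbf Y(t)$ is i.i.d. standard normal and independent of $\Pi\mathbf Y$. The lower right block annihilates $u$, so
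$$\mathbf Z(t)=\mathbf Z^0(t)\pm b\,u\,\xi(t-1).$$
Here $\mathbf Z^0$ is driven by the noise of $\mathbf Z$ alone, and does not depend on the sign.

If $t$ is an observed time, then $t-1$ is not. Negating $\xi(t-1)$ for all observed $t$ therefore leaves the observed values of $\mathbf Y$ unchanged, and it exchanges the two signs. So $B_+^\circ$ and $B_-^\circ$ give the same data distribution. Lemma A.1 now gives the bound of part 3 for $B_\pm$.

*Step 2: turning the sign into an edge, and removing weak edges.* Assign height $j$ to both $Y_j$ and $Z_j$. Every edge of $B_\pm$ increases the height. Let $p=Y_0$ and $q=Z_L$. Then $(B_\pm)_{qp}=\pm w$, where $w=bu_Lv_0\in[\tau,b]$.

We define a $2\ell\times2\ell$ matrix $H$. Its diagonal is $a$, and $H_{qp}=w$. For every other pair with $i$ higher than $j$, set
$$H_{ij}=\begin{cases}0&\text{if }|(B_+)_{ij}|\ge2\beta,\\ 4\beta&\text{otherwise.}\end{cases}$$
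All remaining entries are zero. For the pairs in this display, $|H_{ij}\pm(B_+)_{ij}|\ge2\beta$, and the same holds with $B_-$. Moreover,
$$\|H-aI\|\le w+8\beta\ell\le b+a\le a\rho .$$

Give each vertex $i$ a twin $i'$ of the same height, and set
$$A_\pm=\frac12\begin{pmatrix}H+B_\pm&H-B_\pm\\H-B_\pm&H+B_\pm\end{pmatrix}.$$
Passing to normalized sums and differences of twins is an orthogonal change of coordinates that turns $A_\pm$ into $H\oplus B_\pm$. It preserves the law of the noise. So part 3 carries over to $A_\pm$, and $\|A_\pm-aI\|\le a\rho$.

The diagonal of $A_\pm$ is $a$, and all edges increase the height. Every pair of increasing height is an edge with weight of modulus at least $\beta$, with two exceptions in each model:

- $A_+$ lacks $p\to q'$ and $p'\to q$;
- $A_-$ lacks $p\to q$ and $p'\to q'$.

Hence both matrices belong to the class. Since $(A_+)_{qp}=w$, part 1 follows.

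*Step 3: the MAG.* The missing edges run from height $0$ to height $L\ge2$, and each can be bypassed through height $1$. So in both graphs, a vertex reaches every higher vertex within two edges, and reaches no other vertex.

A vertex of height $-L$ is a parent of every higher vertex and has no parents itself. Thus, in both MAGs, two distinct vertices are joined by $\leftrightarrow$ unless both have height $-L$. The MAGs coincide for every $k\ge2$. ∎

### B.3 Proof of Theorem 3.3: Lower bound

Take $L=\lfloor h/2\rfloor$ and $\gamma=\rho^{1-1/h}$. For $h\ge C$, we have $L\ge2$, $\gamma^L\ge2$, $\tau\ge c/h$ and $\gamma^{2L}\ge\rho^{h-2}$. Apply Proposition 3.2, and add isolated variables with self effect $a$ to reach dimension $d$.

The two graphs differ, and their MAGs agree. An estimator that succeeds with probability $2/3$ on both forces the total variation distance to be at least $1/3$. With $m=2n$, this gives $n\ge c\gamma^{2L}/L^3\ge c\rho^h/h^3$. ∎

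### B.4 Proof of Proposition 3.4: Faithful versions

Lemma A.1 holds with $\mathbb Z$ replaced by a finite interval. Step 1 of Section B.2 holds with $\xi(0)=0$. This proves the first claim.

Every finite DAG has a faithful binary Bayesian network [15]. Take one on the full time DAG. Encode the value $e\in\{0,1\}$ at time $t$ by an independent uniform point of $[4t+2e,\,4t+2e+1]$. The encoding preserves all conditional independences and dependences.

Each variable is its own parent, so the time can be read from the parents' values. One time-invariant kernel $Q_i$ per variable therefore generates the encoded network. Extend $Q_i$ to all parent values as a mixture of these uniform laws, with Lipschitz weights that are constant outside a bounded set.

Mix each Gaussian kernel with $Q_i$, giving $Q_i$ the weight $s$, and mix the initial marginals in the same way. The resulting kernels are Lipschitz in total variation. The joint law is Markov to the full time DAG, and it tends to the Gaussian law as $s\to0$.

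All marginal densities $f_s$ are bounded and are polynomials in $s$. For each of the finitely many *d*-connected triples of vertex sets, the quantity
$$\int\big(f_s(x,y,z)f_s(z)-f_s(x,z)f_s(y,z)\big)^2\,dx\,dy\,dz$$
is thus a polynomial in $s$. It is nonzero at $s=1$. So the model is faithful for all sufficiently small $s>0$.

Finally, suppose that a bounded function $g$ has conditional mean zero as one parent varies. The contribution of $Q_i$ is constant for large values of that parent. The Gaussian contribution is then constant there as well, and by analyticity it is constant everywhere. Gaussian convolution is injective on bounded functions, so $g$ is constant almost everywhere. That constant must be zero. ∎

## C Discovery algorithm

### C.1 Proof of Proposition 4.1: Ancestors

If $j\ne i$ is not an ancestor of $i$, then $F_{ij}=0$, and no edge is drawn. If the edge $j\to i$ is the only directed path from $j$ to $i$, then
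$$|F_{ij}|=|A_{ij}|\sum_{s=0}^{k-1}A_{ii}^sA_{jj}^{k-1-s}\ge ka^{k-1}\beta,$$
and the edge is drawn. In a finite DAG, the edges of this kind generate the ancestor relation. ∎

### C.2 Proof of Theorem 4.2: Upper bound

We need two perturbation lemmas. The first is standard (see [18]), and we include its short proof.

**Lemma C.1.** *Let $G\succ0$, and let $E$ be symmetric with $\eta=\|G^{-1}\|\,\|E\|_F\le1/4$. Then $\mathrm{chol}(G+E)=\mathrm{chol}(G)(I+\Delta)$ with $\|\Delta\|_F\le\eta$.*

*Proof.* Let $R=\mathrm{chol}(G)$. For $0\le t\le1$, put $\Delta_t=\mathrm{chol}(I+tR^{-1}ER^{-\top})-I$ and $y=\|\Delta_t\|_F$. Since $\Delta_t$ is triangular,
$$\sqrt2\,y\le\|\Delta_t+\Delta_t^\top\|_F\le\eta+y^2 .$$
This excludes $y=2/5$. By continuity in $t$ we have $y<2/5$, and hence $y\le\eta$. ∎

**Lemma C.2.** *Let $B$ be $A_{UU}$ or $A_{VV}$, and put $\alpha=a/(h+1)$. Let $E$ be layered with $\|E\|_F\le\alpha^2/2$. Then the layered square root $\hat B$ of $B^2+E$ satisfies*
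$$\|\hat B-B\|_F+\|\hat B^{-1}-B^{-1}\|_F\le Ch^3\rho_+^{h/2}\|E\|_F .$$

*Proof.* For a layered matrix $M$, let $M[z]$ have entries $z^{\mathrm{lev}(i)-\mathrm{lev}(j)}M_{ij}$. For $z\neq0$, this is conjugation by a diagonal matrix, so it respects products and inverses. For $|z|=1$ the conjugation is unitary.

Let $W$ be the off-diagonal part of $B$. The matrix polynomial $W[z]$ vanishes at $0$ and has norm at most $\rho a$ on the unit circle. By the Schwarz lemma, $\|W[z]\|\le|z|\rho a$ for $|z|\le1$.

Fix $z=h/((h+1)\rho_+)$. Then $\|W[z]\|\le a-\alpha$, so the symmetric part of $B[z]$ is at least $\alpha I$. Levels within the block differ by at most $h/2$. Hence every layered $M$ on the block satisfies
$$\|M[z]\|_F\le\|M\|_F\le z^{-h/2}\|M[z]\|_F\le2\rho_+^{h/2}\|M[z]\|_F .\tag{7}$$

For $0\le t\le1$, the matrix $B^2+tE$ has positive diagonal. Put $\Delta_t=(\sqrt{B^2+tE}-B)[z]$ and $y=\|\Delta_t\|_F$. Then
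$$B[z]\Delta_t+\Delta_tB[z]+\Delta_t^2=tE[z].$$
Taking the Frobenius inner product with $\Delta_t$ gives $2\alpha y\le\|E\|_F+y^2$. This excludes $y=\alpha$. By continuity $y<\alpha$, and so $y\le\|E\|_F/\alpha\le\alpha/2$.

It follows that $\|B[z]^{-1}\|\le1/\alpha$ and $\|\hat B[z]^{-1}\|\le2/\alpha$. Therefore
$$\|\hat B[z]^{-1}-B[z]^{-1}\|_F\le2\|E\|_F/\alpha^3 .$$
Applying (7) to $\hat B-B$ and to $\hat B^{-1}-B^{-1}$ completes the proof. ∎

*Proof of Theorem 4.2.* Work on the event in (3), with $\varepsilon\le c\beta$. By Proposition 4.1 the levels are correct, and step 2 does not increase the error of $\hat F$. It suffices to show that $\|\hat A-A\|_F<\beta/2$.

*The case $k\ge3$.* Write $A=D+W$, where $D$ is the diagonal part. Then $(D^{-1}W)^{h+1}=0$ and $\|D^{-1}W\|\le\rho$. The Neumann series gives
$$\|A^{-1}\|\le K:=(h+1)\rho_+^h/a .$$
By (2), $\|(\Gamma-I)^{-1}\|\le K^2$. Let $R=\mathrm{chol}(\Gamma)$. If $K^2\varepsilon\le1/4$, then Lemma C.1 gives
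$$\hat A=AR(I+\Delta_1)(I+\Delta_2)^{-1}R^{-1},\qquad\|\Delta_1\|_F\le K^2\varepsilon,\quad\|\Delta_2\|_F\le\varepsilon .$$
Both $R$ and $R^{-1}$ have norm at most $C$, so $\|\hat A-A\|_F\le CK^2\varepsilon$. Take $\varepsilon=c\beta/K^2$ in (3).

*The case $k=2$.* Now put $K=h^3\rho_+^{h/2}$, and suppose that $K\varepsilon\le c$. By Lemma C.2, the estimates of $A_{UU}$, $A_{VV}$ and $A_{UU}^{-1}$ have error at most $CK\varepsilon$. The Neumann series on $U$ gives $\|A_{UU}^{-1}\|\le CK$.

The bracket in (5) is therefore estimated with error at most $CK\varepsilon$. Its true value is $A_{VU}\Gamma_{UU}$, which has norm at most $C$. Since $\Gamma_{UU}\succeq I$, the estimate of $A_{VU}$ also has error at most $CK\varepsilon$. Take $\varepsilon=c\beta/K$ in (3). ∎

## D Graphs with weak edges

### D.1 Proof of Theorem 5.1, part 1: Stable roots

Let $A,B$ belong to the class. For $\phi_j=\pi j/k$, define $\mathcal S_j(M)=AM-e^{2\mathrm i\phi_j}MB$ on complex matrices. Left and right multiplication commute, so
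$$A^k-B^k=\sum_{s=0}^{k-1}A^s(A-B)B^{k-1-s}=\mathcal S_1\cdots\mathcal S_{k-1}(A-B).$$
Consider the imaginary part of $\operatorname{tr}\big(M^*e^{-\mathrm i\phi_j}\mathcal S_j(M)\big)$. The diagonal parts of $A$ and $B$ contribute at most $-2a\sin\phi_j\,\|M\|_F^2$. The off-diagonal parts contribute at most $2a\rho\|M\|_F^2$ in modulus. Therefore
$$\|\mathcal S_j(M)\|_F\ge2a\big(\sin(\pi/k)-\rho\big)\|M\|_F ,$$
and so $\|A-B\|_F\le C\|A^k-B^k\|_F$.

Let $\hat A$ minimize $\|\hat A^k-\hat F\|_F$ over the class, which is compact. Then $\|\hat A-A\|_F\le2C\|\hat F-F\|_F$, and (3) finishes the proof. ∎

### D.2 Proof of Theorem 5.1, part 2: A reversed edge

We use complex variables, each standing for two real ones. The real and imaginary parts of the noise are independent standard normals. Passing to real coordinates preserves operator norms.

*Step 1: an exact example with three variables.* Put $\mu=a\cos(2\pi/k)>0$, $\lambda=\mu e^{2\pi\mathrm i/k}$ and $\Lambda=\mathrm{diag}(\mu,\bar\lambda,\lambda)$. Then $\|\Lambda-aI\|=a\sin(2\pi/k)$. For small $t>0$, let $\theta=t^2(\mu^{-2}-1)/(1+\lambda^2)$, and define
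$$\Omega=\begin{pmatrix}1&0&0\\0&1&\bar\theta\\0&\theta&1\end{pmatrix},\qquad R=\begin{pmatrix}1&0&0\\t&1&0\\t&0&1\end{pmatrix},$$
$$Q_+=\begin{pmatrix}\mu&0&0\\t/\mu&\bar\lambda&0\\t/\mu&-2\theta\lambda&\lambda\end{pmatrix},\qquad Q_-=\begin{pmatrix}\mu&0&0\\t/\mu&\bar\lambda&-2\bar\theta\bar\lambda\\t/\mu&0&\lambda\end{pmatrix}.$$
Direct multiplication gives the following entries, for either sign.

| Entry | $(1,1)$ | $(2,1),(3,1)$ | $(2,2),(3,3)$ | $(3,2)$ |
|---|---|---|---|---|
| $R\Omega R^*$ | $1$ | $t$ | $t^2+1$ | $t^2+\theta$ |
| $Q_\pm\Omega Q_\pm^*$ | $\mu^2$ | $t$ | $t^2/\mu^2+\mu^2$ | $t^2/\mu^2-\theta\lambda^2$ |

By the choice of $\theta$, the difference of these Hermitian matrices is the positive diagonal matrix
$$D=(1-\mu^2)\,\mathrm{diag}(1,\ 1-t^2/\mu^2,\ 1-t^2/\mu^2).$$
Put $B_\pm=D^{-1/2}Q_\pm R^{-1}D^{1/2}$ and $G=D^{-1/2}R\Omega R^*D^{-1/2}$. Then $G=B_\pm GB_\pm^*+I$ for both signs.

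The matrix $B_+$ is triangular in the order $1,2,3$, and $B_-$ is triangular in the order $1,3,2$. Both have diagonal $\Lambda$. The entries of $\Lambda$ are distinct and have the same $k$-th power, so $B_\pm^k=\mu^kI$. The two stationary processes are circular Gaussian, with equal covariances at all lags in $k\mathbb Z$. They therefore have the same law on $k\mathbb Z$.

Finally, $B_\pm\to\Lambda$ as $t\to0$. Fix $t>0$, independently of $L$, such that
$$\|B_\pm-\Lambda\|\le a\rho-a\gamma\sin(2\pi/k).$$

*Step 2: replacing each variable by a phantom mode.* With $T,T^\circ,v$ from Proposition 3.1, define
$$A_\pm=aI+(\Lambda-aI)\otimes T+(B_\pm-\Lambda)\otimes vv^\top .$$
Define $A_\pm^\circ$ in the same way, with $T^\circ$ in place of $T$. All four matrices are within $a\rho$ of $aI$, and $\|A_\pm-A_\pm^\circ\|\le C\gamma^{-L}$.

Each $A_\pm$ is triangular in a suitable order of its $6L+3$ complex variables, and has the real diagonal $a$. Its real form therefore belongs to $\mathcal A(12L+6,6L+2,\rho,0)$.

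The matrix $A_\pm^\circ$ is the orthogonal direct sum of $B_\pm$, acting on $\mathbb C^3\otimes v$, and a matrix that does not depend on the sign. By Step 1, $A_+^\circ$ and $A_-^\circ$ give the same data distribution. Lemma A.1 bounds the total variation distance for $A_\pm$ by $C\gamma^{-L}\sqrt{nL}$. A successful test therefore needs $n\ge c\gamma^{2L}/L$.

In $A_+$, the weight from variable $(2,0)$ to variable $(3,0)$ is $w=-2\theta\lambda v_0^2$. In $A_-$, the weight in the opposite direction is $\bar w$. The corresponding real $2\times2$ blocks are transposes of each other. They contain an entry of modulus at least
$$\frac{|w|}{\sqrt2}\ \ge\ \tau:=\sqrt2\,|\theta|\,\mu\,\frac{\gamma-1}{\gamma+1}.$$
This entry is the reversed edge. ∎
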